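# Exponentially Slow Mixing for Strongly Rayleigh Measures from a Bad Initial Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov chain of Li, Jegelka and Sra for sampling from strongly Rayleigh (SR) measures on $N$ elements. The known general bounds on its mixing time depend on the probability of the initial set $X_0$. The best one, due to Hermon and Salez, has order $N^2\log\log\pi(X_0)^{-1}$. For the closely related down-up walk, this dependence can be removed entirely. We show that here it cannot. Our main result is an SR measure on which the chain needs $\exp(N^{\Omega(1)})$ steps from its worst initial set. More precisely, for every large $L\le\exp(N^c)$ we give an instance with $\log\log\pi(X_0)^{-1}\le L$ and mixing time at least $N^2L/\mathrm{polylog}\,L$. As a corollary, local search by random improving exchanges can take $\exp(N^{\Omega(1)})$ steps on a valuated matroid.

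## 1 Introduction

Strongly Rayleigh measures model negative dependence among the elements of a ground set $V=[N]$. They include determinantal point processes (DPPs) and random spanning trees [5]. They can be sampled by a very simple Markov chain: propose to add, delete or exchange an element, and apply the Metropolis rule. Building on Anari, Oveis Gharan and Rezaei [2], Li, Jegelka and Sra [12, Thm. 2 and Cor. 3] bounded the mixing time of this chain by
$$\tau_{X_0}(\varepsilon)\le 2N^2\Big(\log\tbinom{N}{|X_0|}+\log\pi(X_0)^{-1}+\log\varepsilon^{-1}\Big).\tag{1.1}$$

Since $\pi(X_0)$ can be arbitrarily small, (1.1) is polynomial only for a suitable initial set. There are good reasons to suspect that this restriction is an artifact. The spectral gap is $\Omega(N^{-2})$, so there is no bottleneck. Moreover, on homogeneous measures the down-up walk, which makes the same exchanges with heat-bath probabilities, mixes in $O(N\log N)$ steps from every initial set [3].

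In this work we show that the restriction is real. The chain can be forced to run a counter for an exponentially long time.

**Contributions.**

- We construct SR measures with worst-case mixing time $\exp(N^{\Omega(1)})$. The lower bound nearly matches the best known dependence on $\pi(X_0)$ (Theorem 2).
- We obtain a lower bound of the same order for random improving exchanges on valuated matroids (Corollary 4).
- We show that a stable polynomial can carry exponentially many independently chosen convex penalties (Theorem 5).

**Related work.** Hermon and Salez [11] reduced the logarithm of $\pi(X_0)^{-1}$ in (1.1) to a double logarithm. Anari, Liu, Oveis Gharan, Vinzant and Vuong [3] removed it for the down-up walk. Bounds of the latter kind need not transfer between chains with comparable Dirichlet forms [7]. We know of no earlier superpolynomial lower bound for the chain of [12] on an SR measure.

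Our algebraic building block is a family of stable polynomials due to Amini and Brändén [1]. Its analysis uses a sum-of-squares identity of Gao and Wagner [9]. Matroids with many independently adjustable ranks were built by Balcan and Harvey [4], and combining discrete convex functions through flow networks is standard [14].

Lower bounds for random improving moves are known on abstract cubes [13] and for linear programs [8]. From [8] we take the idea of making the algorithm simulate a counter. Protecting a computation by redundancy goes back to von Neumann [15].

### 1.1 Background and Formal Setup

A polynomial or Laurent polynomial is *stable* if it does not vanish when all variables have positive imaginary part. A measure $\pi$ is SR if $\sum_S\pi(S)\prod_{i\in S}X_i$ is stable. We write $e_j$ for the elementary symmetric polynomials and $(u)_+=\max(u,0)$. We use three standard facts [1, 5, 10].

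- **(S1)** Products, limits of bounded degree, identification of variables, and extraction of the coefficient of a power of one variable preserve stability, unless the result is zero.
- **(S2)** Suppose the degree in $X_i$ is at most $\kappa$. Then *polarization*, which replaces $X_i^j$ by $e_j(X_{i1},\dots,X_{i\kappa})/\binom{\kappa}{j}$, preserves stability.
- **(S3)** A nonzero homogeneous $p$ with nonnegative coefficients is stable if $t\mapsto p(x+t\mathbf 1)$ is real-rooted for every real $x$.

Our measures are *homogeneous*: all sets in the support have the same size. Additions and deletions are then always rejected, and Algorithm 1 of [12] has transition probabilities
$$\Pr(S\to S-i+j)=\frac1{2N^2}\min\Big\{1,\frac{\pi(S-i+j)}{\pi(S)}\Big\},\qquad i\in S,\ j\notin S.\tag{1.2}$$
The mixing time $\tau_{X_0}(\varepsilon)$ is the number of steps after which the chain started at $X_0$ is within total variation distance $\varepsilon$ of $\pi$.

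**Theorem 1** (Hermon and Salez [11]). *If $\pi$ is homogeneous and SR, the continuous-time version of (1.2) satisfies*
$$\tau_{X_0}(\varepsilon)\le 2N^2\big(\log\log\pi(X_0)^{-1}+\log(2/\varepsilon^2)\big).$$

## 2 Slow Mixing for Strongly Rayleigh Distributions

Our main result shows that Theorem 1 is nearly tight over an exponentially large range. It is proved in Appendix C.

**Theorem 2.** *There are constants $c,C>0$ with the following property. Whenever $C\le L\le\exp(N^c)$, there are a homogeneous SR measure $\pi$ on $2^{[N]}$ and a set $X_0$ in its support such that the chain (1.2) satisfies*
$$\log\log\pi(X_0)^{-1}\le L\qquad\text{and}\qquad \tau_{X_0}(1/4)\ge\frac{N^2L}{(\log L)^C}.$$

Taking $L=\exp(N^c)$ gives the following.

**Corollary 3.** *The worst-case mixing time of the chain of [12], over SR measures on $N$ elements and initial sets in their support, is at least $\exp(N^{\Omega(1)})$.*

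The construction also works at zero temperature.

**Corollary 4.** *There are valuated matroids on $N$ elements, and initial bases, for which repeatedly making a uniformly random strictly improving exchange takes $\exp(N^{\Omega(1)})$ exchanges to reach an optimum, with probability $1-o(1)$.*

**Remarks.** The proof also applies in continuous time, and with the acceptance probability $\pi(S')/(\pi(S)+\pi(S'))$. The results are consistent with (1.1), because $\pi(X_0)$ is extremely small.

The measure has the form $\pi(S)\approx\exp(-\beta H(x))$. Here $V$ is divided into blocks, $x$ records the occupancy of each block, and $\beta$ is large. The energy $H$ decides which moves are accepted, while the block sizes decide how often they are proposed. Section 3 supplies a flexible class of energies, and Section 4 chooses the energy and the rates.

## 3 Stable Polynomials with Prescribed Penalties

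Fix $\beta>0$. We say that coefficients $Z(\xi)$ *represent* a function $f$ *with error* $\gamma$ if
$$e^{-\beta f(\xi)}\le Z(\xi)\le e^{\gamma-\beta f(\xi)}\quad\text{for all }\xi.$$

Let $I$ be a finite set, and let $s\ge2$ and $a\ge1$ be integers. Write $\xi(A)=\sum_{i\in A}\xi_i$, and put
$$\rho(A)=2a\min(|A|,s)+2a\min(|A|,s+1),$$
$$\mathcal P=\{\xi\in\mathbb Z^I:\ 0\le\xi_i\le4a,\ \ \xi(I)\le4as+2a\}.$$

**Theorem 5** (Tables). *For every $A\subseteq I$ of size $s$ or $s+1$, let $\phi_A$ be a convex nondecreasing function that vanishes on $(-\infty,\rho(A)-a]$. Then there is a stable Laurent polynomial $\sum_{\xi\in\mathcal P}Z(\xi)\prod_i(X_i/X_0)^{\xi_i}$ whose coefficients represent $\sum_A\phi_A(\xi(A))$ on $\mathcal P$ with error $O(a(|I|+s))$.*

The proof is in Appendix A. We think of $A$ as an address in a table. The penalty $\phi_A$ is felt only when all coordinates in $A$ are large. The penalties at different addresses are unrelated, so they can live on exponentially many scales.

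## 4 A Distribution That Runs a Counter

Let $n$ be a large multiple of $12$, and let $2\le T<2^n$. Set
$$G=n^{52},\quad M=n^{20},\quad K=GM=n^{72},\quad U=n^{64},\quad m=n^{295},$$
$$P=10^{2G+3},\qquad W_t=4P\cdot3^{T-t}.$$
A state $x$ assigns an integer *count* to each of polynomially many *sites*. A *move* shifts one unit between two sites, or between a site and a reservoir.

### 4.1 Cells

A *cell* is an amplifier. It consists of families $j=1,\dots,2G$.

- An odd family has two *negative* sites $(j,2),(j,3)$, with counts in $\{0,-1\}$.
- An even family has three *positive* sites $(j,1),(j,2),(j,3)$, with counts in $\{0,1\}$.

A site is *present* if its count is nonzero, and we speak of *creating* and *deleting* it. A cell is *full* if all its sites are present. Its counts then sum to $G$.

Let $i_j$ be the largest $i$ such that $(j,i)$ is present, or $0$ if there is none. The cell has a hidden bit $w$, which may be $1$ only if $i_1>0$. Define bits $f_j$ by $f_1=w$ and
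$$f_{j+1}=1\iff (j,2)\text{ is present and }(f_j,i_j)\ne(1,2).$$
The cost of the cell is
$$g(x,w)=10\cdot\#\{\text{present sites}\}+\sum_{j=1}^{2G}\omega_jf_j(4-i_j),\qquad \omega_j=10^{2G+2-j}.$$
Note that $0\le g<P/10$.

**Lemma 6.** *For fixed $w$, creating $(j,i)$ lowers $g$ by at least $10$ if $f_j=1$ and $i>i_j$. Otherwise it raises $g$ by at least $10$.*

*Proof.* The terms after the $j$th sum to at most $\frac49\omega_j$, and $\omega_j\ge100$. In the first case the $j$th term drops by at least $\omega_j$, which gives the claim. In the second case the first $j$ terms are unchanged. If $i\ne2$ or $j=2G$, so are all the others. Otherwise $f_{j+1}$ changes from $0$ to $1$, which outweighs any change in later terms. ∎

### 4.2 The Energy

Let $p_0=1$, and let $p_1,\dots,p_n$ be the first $n$ primes. A *track* is a pair $(q,i)$ with $0\le q\le n$ and $i\in\mathbb Z_{p_q}$. There are at most $n^3$ tracks, and we write $0$ for the track $(0,0)$. The *addresses*
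$$A_t=\{(q,\ t\bmod p_q):0\le q\le n\},\qquad 0\le t\le T,$$
have size $s=n+1$. They are distinct by the Chinese remainder theorem.

There are $m$ *groups*, indexed modulo $m$. Each group has $M$ cells on each track. A cell on track $(q,i)$ of group $\ell$ is *fed by* track $(q,i-1)$ of group $\ell-1$. Group $\ell$ has four further sites, with counts
$$r_\ell\in[0,20U],\qquad z_\ell\in[-20U,0],\qquad c_\ell\in[-20U,0],\qquad d_\ell\in[-150U,0].$$
We regard $r_\ell,z_\ell,d_\ell$ as lying on track $0$.

Let $D_{\ell,k}$ be the sum of the counts in the cells on track $k$ of group $\ell$. Define the *levels*
$$y_{\ell,k}=D_{\ell,k}+\sum_{C\text{ on }(\ell,k)}w_C-\sum_{C\text{ fed by }(\ell,k)}w_C+[\![k=0]\!]\,(r_\ell+z_\ell+d_\ell),$$
$$Y_t=\sum_{k\in A_t}y_{t,k}-sK+20U.$$
With $\psi(y)=2(y-K+300U)_++2(y-K+100U)_+$, put
$$\begin{aligned}H(x,w)={}&\sum_C(g_C+2Pw_C)+\sum_\ell\big(2Pr_\ell-3z_\ell-c_\ell-d_\ell+\psi(y_{\ell,0})\big)\\&+\sum_{t=0}^T\Big(P(Y_t-2U)_++W_t(Y_t-4U)_++W_t(Y_t+c_t-4U)_+\Big).\end{aligned}\tag{4.1}$$
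We set $H(x,w)=\infty$ unless all counts and bits are in their allowed ranges, $r_\ell+z_\ell\le0$, and
$$y_{\ell,k}\le K+U,\qquad \sum_k(y_{\ell,k})_++c_\ell+K/3\le(s+\tfrac12)(K+U)\tag{4.2}$$
for all $\ell$ and $k$.

The *energy* is $H(x)=\min_wH(x,w)$. Its finite values are nonnegative integers, and $H(0)=0$.

### 4.3 The Rates

Each site has independent Poisson *up* and *down clocks*, which propose to raise or lower its count by one.

| site | up rate $\nu$ | down rate $\mu$ |
|---|---|---|
| $(1,2)$ | $n^{-160}$ | $n^{27}$ |
| $(1,3)$ | $n^{-160}$ | $n^{11}$ |
| $(j,i)$, $j\ge3$ odd | $n^{-160}$ | $2Gn^{68(3-i)}$ |
| $(j,i)$, $j$ even | $2Gn^{68(3-i)}$ | $n^{-90}$ |
| $r$ | no clock | $n^{-230}$ |
| $z$ | $\nu_z$ | $n^{73}$ |
| $c$ | $n^{-230}$ | $n^{63}$ |
| $d$ | $n^{-230}$ | $n^{62}$ |

For each $\ell$ and each site $v\ne r_\ell$, a *transfer clock* of rate $n^3\mu_v$ proposes to move a unit from $v$ to $r_\ell$. A proposal is accepted if it lowers $H$ and rejected if it raises $H$.

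There is also one *stray clock* of rate $1/m$. When it rings, any move that keeps $H$ finite may be made. Ties and stray moves are decided in an arbitrary non-anticipating way.

Finally, let $\Gamma=n^{O(1)}$ be the total rate of all clocks other than the up clocks of the sites $z$. Put $h_0=1/(m\Gamma^2)$, and let $\nu_z$ be the least power of $n$ exceeding $50U/h_0$.

In the initial state $x^0$, the cells of group $0$ on the tracks of $A_0$ are full, $r_0=20U$, and $z_0=-20U$. All other counts vanish.

**Theorem 7.** *Start this process at $x^0$. With probability $1-e^{-\Omega(n^2)}$, the energy stays positive for at least $T-1$ units of time and for at least $T-1$ moves.*

We sketch the mechanism here and give the full proof in Appendix B. Suppose that group $t-1$ holds the address $A_{t-1}$ and pays both penalties of weight $W_{t-1}$.

1. These penalties trigger exactly the cells on $A_t$ in group $t$. The cells fill in one unit of time, which writes the next address.
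2. Just before they are full, $z_t$ drops and makes room in $r_t$.
3. Units flow into $r_t$, first from $c_{t-1}$ and then from $d_{t-1}$. A unit in $r_t$ charges two penalties at once, and the penalties are later relieved one after the other. This gain compensates for all losses.
4. Group $t-1$ slowly returns to zero before it is needed again.

Each cell fails with small probability, and the $M$ copies absorb these failures.

## 5 Discussion and Open Problems

We have shown that the Metropolis sampler for SR measures needs a good initial set, although the down-up walk does not. The double logarithm in Theorem 1 is the right price for a bad initial set, up to a factor polylogarithmic in that double logarithm.

Our exponent $c$ is very small. We do not know whether the worst-case mixing time can be $\exp(\Omega(N))$, or whether the factor $(\log L)^C$ in Theorem 2 can be removed. The construction uses exponentially many independent scales, and we make no claim about DPPs. It would be useful to identify the structural properties of an SR measure that make initialization unnecessary.

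## References

[1] N. Amini and P. Brändén. Non-representable hyperbolic matroids. *Adv. Math.*, 2018. arXiv:1512.05878.

[2] N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In *COLT*, 2016.

[3] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *STOC*, 2021. arXiv:2004.07220.

[4] M.-F. Balcan and N. Harvey. Learning submodular functions. In *STOC*, 2011.

[5] J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

[6] P. Brändén. Discrete concavity and the half-plane property. *SIAM J. Discrete Math.*, 2010.

[7] J. Ding and Y. Peres. Sensitivity of mixing times. *Electron. Commun. Probab.*, 2013.

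[8] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *STOC*, 2011.

[9] W. Gao and D. G. Wagner. Highly symmetric matroids, the strong Rayleigh property, and sums of squares. arXiv:1411.7735.

[10] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 1959.

[11] J. Hermon and J. Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. *Ann. Appl. Probab.*, 2023. arXiv:1902.02775.

[12] C. Li, S. Jegelka, and S. Sra. Fast mixing Markov chains for strongly Rayleigh measures, DPPs, and constrained sampling. In *NIPS*, 2016. arXiv:1608.01008.

[13] J. Matoušek and T. Szabó. Random edge can be exponential on abstract cubes. *Adv. Math.*, 2006.

[14] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

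[16] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

## Appendix A. Proof of Theorem 5

Up to the constant, the next lemma is due to Amini and Brändén [1]. We include a proof for completeness. Write $X^{2A}=\prod_{i\in A}X_i^2$.

**Lemma 8.** *In at least $s+1$ variables, and for any $\alpha_A\in[0,1]$, the following polynomial is stable:*
$$F=(s+2)\,e_{s-1}e_{s+1}+\sum_{|A|=s}\alpha_AX^{2A}.$$

*Proof.* We use the identity [9]
$$e_s^2-e_{s-1}e_{s+1}=\frac1{s+1}\sum_{|J|\le s}\binom{s}{|J|}^{-1}X^{2J}\,e_{s-|J|}(X_i:i\notin J)^2 .$$
To verify it, take a monomial with $s-k$ squared variables and $2k$ unsquared ones. Its coefficient on the left is $\binom{2k}{k}/(k+1)$. On the right it is
$$\binom{2k}k\sum_j\binom{s-k}j\int_0^1u^j(1-u)^{s-j}\,du=\binom{2k}k\int_0^1(1-u)^k\,du,$$
which is the same. In particular, $e_s^2-e_{s-1}e_{s+1}\ge\frac1{s+1}\sum_{|A|=s}X^{2A}$ at real points.

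Assume first that all $\alpha_A>0$. Restrict to a line $x+t\mathbf 1$, where $x$ has distinct real coordinates. On this line $\sum_AX^{2A}>0$. By Rolle's theorem, $e_{s+1}$ has $s+1$ simple roots there, strictly interlaced by the $s$ roots of $e_s$.

We have $F>0$ at the roots of $e_{s+1}$. The inequality above gives $F<0$ at the roots of $e_s$. So $F$ has $2s$ real roots on the line. Continuity, (S3) and (S1) finish the proof. ∎

*Proof of Theorem 5.* For $\sigma\in\{s,s+1\}$, $j\in[a]$ and $A\subseteq I$ of size $\sigma$, let
$$h_j(A)=\phi_A(\rho(A)-a+j)-\phi_A(\rho(A)-a+j-1).$$
This is nonnegative and nondecreasing in $j$.

Apply Lemma 8, with $\sigma$ in place of $s$, to the variables of $I$ and $2\sigma$ extra variables. Take $\alpha_A=e^{-\beta h_j(A)}$ for $A\subseteq I$, and $\alpha_A=0$ otherwise. Identify the extra variables with $X_0$, and divide by $X_0^{2\sigma}$.

The resulting $F_{\sigma,j}$ is supported on $\{\eta\in\{0,1,2\}^I:\eta(I)\le2\sigma\}$. With error $O(|I|+s)$, it represents the cost that equals $h_j(A)$ at $2\cdot\mathbf 1_A$ for $|A|=\sigma$, and $0$ elsewhere on this support.

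The product of all $2a$ factors is stable. With the claimed error, it represents the least total cost of a decomposition $\xi=\sum\eta^{\sigma,j}$. Only points of $\mathcal P$ have such a decomposition. Fix $\xi\in\mathcal P$, and put $u_A=(\xi(A)-\rho(A)+a)_+\le a$.

*Lower bound.* We have $\eta^{\sigma,j}(A)\le2\min(|A|,\sigma)$, and these bounds sum to $\rho(A)$. For $\sigma=|A|$, equality forces $\eta^{\sigma,j}=2\cdot\mathbf 1_A$. Hence at least $u_A$ of the summands with $\sigma=|A|$ equal $2\cdot\mathbf 1_A$. They cost at least $\sum_{j\le u_A}h_j(A)=\phi_A(\xi(A))$. Different sets $A$ use different summands.

*Upper bound.* Define
$$\rho_{\sigma,j}(A)=2\min(|A|,\sigma)-[\![\,|A|=\sigma\text{ and }u_A<j\,]\!].$$
This function is monotone. It is also submodular: the subtraction can only harm the local inequalities whose two middle sets have size $\sigma$, and those have slack $2$.

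We have $\xi(A)\le\sum_{\sigma,j}\rho_{\sigma,j}(A)$ for all $A$. An integer point of the polymatroid of a sum of integer polymatroid rank functions is a sum of integer points of the individual polymatroids [16, Ch. 44 and 46]. In such a decomposition, the cost $h_j(A)$ can be paid only if $j\le u_A$. So the total cost is at most $\sum_A\phi_A(\xi(A))$. ∎

## Appendix B. Proof of Theorem 7

Implied constants are absolute. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive $O(U/n)=O(n^{63})$.

### B.1 Rounds and Improving Moves

Let $\bar y$ and $\bar Y$ be the levels computed with $w=0$. For every $w$ we have $|y-\bar y|\le M$ and $|Y-\bar Y|\le sM$. Put
$$b=2n^{21},\qquad \Delta=n^{-43},\qquad u_0=1-n^{-7},\qquad u_1=1+n^{-9}.$$

Set $\theta_0=-2$ and $\theta_1=0$. For $1\le t<T$, let $\theta_{t+1}$ be the first time in $[\theta_t+1,\theta_t+2]$ at which $\bar Y_t\ge4U-b$. If there is no such time, let $\theta_{t+1}=\theta_t+2$. These are stopping times. We follow the process until $\theta_T$.

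From time $\theta_t$ until time $\theta_{t+m}$, we call group $t\bmod m$ simply *group $t$*. Its *address tracks* are those of $A_t$, and its *age* is the time since $\theta_t$. We call it

- *young* if its age is at most $n^3$;
- *charging* if its age is in $[u_0,1.1]$;
- *cold* if $\bar Y_t\le U$;
- *hot* if $\bar Y_t\ge4U-b$;
- *firing* if $\bar Y_t\ge4U+b$;
- *shut* if it is cold and $\bar y_{t,0}\le K-101U$.

At most one group is charging, and at most $n^3+1$ are young. A group that has not yet had a round counts as cold and not young, with no address tracks.

A track is *quiet* if it is not an address track or its group is cold. A cell is *armed* if it is fed by an address track of a hot group.

We will maintain, in every group, the condition
$$\sum_k\big(\bar y_{t,k}-K[\![k\text{ is an address track}]\!]\big)_+\approx0.\tag{B.1}$$
Under (B.1), the constraints (4.2) hold for every $w$, also after one more move. In addition, $Y_{t'}<0$ for every round $t'$ that is not the current round of its group, since $A_{t'}$ contains a track that is not an address track.

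**Lemma 9.** *Assume (B.1). The following hold for moves that respect the ranges of the counts and the constraints $r+z\le0$.*

**(M1)** *Consider an up or down move in a cell on a quiet track. If the cell is not armed, or its first family is empty before and after the move, then $H$ changes with the same sign as $g(\cdot,0)$. If the cell is fed by an address track of a firing group, then creating $(j,i)$ lowers $H$ when $f_j=1$ and $i>i_j$, and raises $H$ otherwise; here $f$ is computed from $f_1=1$.*

**(M2)** *A transfer raises $H$ unless its source is a site $r$, the site $c$ of a hot group, a site on an address track of a hot group, or a first-family site of an armed cell. A transfer into $r_t$ also raises $H$ if its source is $c_t$, $d_t$, or a first-family site of a cell that is fed by group $t$ and lies on a quiet track.*

**(M3)** *If group $t-1$ is firing, a transfer from $d_{t-1}$ to $r_t$ lowers $H$. So does a transfer from $c_{t-1}$ to $r_t$ if $\bar Y_{t-1}+c_{t-1}\ge5U$.*

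**(M4)** *If $\bar Y_t\ge3U$, a down move that creates a negative site on an address track of group $t$ lowers $H$.*

**(M5)** *Each of the following lowers $H$, and the opposite move under the same condition raises $H$:*

- *lowering $r$;*
- *lowering $z$ when $\bar y_{t,0}\ge K-99U$;*
- *raising $z$ in a shut group;*
- *lowering $d$ when $\bar y_{t,0}\ge K-299U$;*
- *raising $c$ or $d$ in a cold group with $\bar y_{t,0}\le K-301U$.*

*Proof.* To show that one state has lower energy than another, we take an optimal $w$ for the latter and use it in the former, changing at most one bit.

The energy is nondecreasing in each level. Its slope in a level is at most $4$ on a quiet track, and at most $P+4$ in a group that is not hot. On an address track of group $t$ the slope is at most $2W_t+P+4$, and it is at least $W_t$ if the group is firing. The margin $b$ makes these bounds valid for every $w$, before and after a move.

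Two facts follow. First, an unarmed cell has $w_C=0$ at every optimum: resetting the bit saves $2P$ and costs less than $P+4+P/10$. Second, consider a cell on a quiet track that is fed by an address track of a firing group. It has $w_C=1$ whenever this is allowed, since setting the bit saves at least $4P$ and costs less than $3P$.

(M1) now follows from Lemma 6, because $10>4$. The one remaining case is a creation in an empty first family when the feeder is firing. There we also set $w_C=1$, which again saves at least $4P$ and costs less than $3P$.

For (M2), undo the transfer. This saves at least $2P$ at the destination. Outside the listed cases it costs less than $P+4+P/10$ at the source. If the source is $c_t$ or $d_t$ and the destination is $r_t$, undoing it increases none of $y_{t,0}$, $Y_t$ and $Y_t+c_t$. In the last case of (M2), the same argument applies unless the cell is armed and $w_C=1$. Then we also reset $w_C$. This leaves $Y_t$ and the level of the cell's own track unchanged, and the energy again drops.

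For (M3), note that $W_{t-1}-2W_t\ge4P>3P+5$. For (M4), the slope is at least $P>g$. Finally, (M5) compares the slopes $0,2,4$ of $\psi$ with the linear terms of (4.1). ∎

### B.2 The Clocks

The following four events hold simultaneously with probability $1-e^{-\Omega(n^2)}$. The first two concern the time interval $[0,2T+2m]$.

**(P1) Regularity.** Consider a block of $3n^3$ consecutive groups. Its *slow clocks* are the up and down clocks that delete a cell site, the down clocks of its sites $r$, and the transfer clocks within the block whose source is a positive site or a site $r$. Their total rate is
$$O(n^3\cdot n^{75}\cdot n^{-90}\cdot n^6)=O(n^{-6}).$$

Consider each single clock, the union of the slow clocks of each block, and, for each $\ell$, the union of the transfer clocks from sites $r$ to $r_\ell$. We require that each of these processes, of rate $\lambda$ say, rings between $\lambda h/2-n^2$ and $2\lambda h+n^2$ times in every interval of length $h$. This follows from Poisson tail bounds and a union bound over the $2^{O(n)}$ intervals with endpoints on a grid of mesh $1/\lambda$.

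**(P2) Crowding.** Ignore the up clocks of the sites $z$. Call a ring *crowded* if it comes within $h_0$ of the previous ring or of time $0$. We require $O(n^2)$ crowded rings in every interval of length $2m$. With the required probability, such an interval contains at most $5m\Gamma$ rings. The gaps between rings are independent, and each is shorter than $h_0$ with probability at most $\Gamma h_0=1/(m\Gamma)$. So a Chernoff bound applies.

**(P3) Filling.** Fix a cell of group $t\ge1$. Starting at age $\Delta$, wait in turn for the up or down clock that creates each of its sites, in lexicographic order. Call the cell *punctual* if:

- neither of these clocks in family $1$ rings at an age in $[0,\Delta]$;
- during the wait for $(j,i)$, none of these clocks for a site $(j,i')$ with $i'>i$ rings;
- for every $j$, the wait for $(j,3)$ ends at an age within $n^{-9}$ of $j/(2G)$.

The first condition fails with probability $O(\Delta n^{27})=O(n^{-16})$. The second fails with probability $O(n^{-16}+Gn^{-68})=O(n^{-16})$. For the third, family $1$ takes more than $n^{-10}$ with probability $e^{-\Omega(n)}$. The later waiting times are independent with total variance $O(1/G)$, so Kolmogorov's inequality gives failure probability $O(n^{18}/G)$.

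A group has at most $n^{23}$ cells, and these events are independent across its cells. We require that all but $n^8$ cells are punctual in each round.

**(P4) Erasing.** Call a cell of group $t$ *erasable* if, after age $n^3$, the up and down clocks that delete its sites behave as follows:

- those of all positive sites ring before any of those of negative sites;
- they ring in lexicographic order, as a subsequence, before age $n^{230}$.

Comparing with the time $n^{91}$ shows that the first condition fails with probability at most $3Ge^{-n}+2Gn^{-69}$. The second has expected waiting time at most $5Gn^{160}=5n^{212}$, so Markov's inequality applies. Both failure probabilities are $O(n^{-16})$. We require that all but $n^8$ cells are erasable in each round.

### B.3 The Life of a Group

From now on we assume (P1)–(P4), and the argument is deterministic. Call a move *exceptional* if it is

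- **(E1)** made at a stray or crowded ring;
- **(E2)** a deletion of a cell site, or a decrease of $r$, in a young group; or
- **(E3)** a transfer into a young group of age greater than $1.1$.

A cell of group $t$ is *faulty* if it is nonempty at age $0$, is not punctual, is not erasable, or has been touched by an exceptional move since age $0$. For $t=0$ we omit the first two conditions.

**Lemma 10.** *At times in $[0,\theta_T]$, every group $t$ satisfies the following.*

**(L1)** *It has $O(n^8)$ faulty cells. Its other cells are empty if they are off the address tracks. On the address tracks they fill as in (P3), stay full until age $n^3$, always have sum at most $G$, and are empty from age $n^{230}$ on.*

**(L2)** *It is cold up to age $u_1$. It is shut up to age $u_0$, and from age $n^3$ on.*

**(L3)** *At age $u_1$ we have $z_t=-20U+O(n^2)$. From then until the group is last hot, $z_t$ is raised $O(n^2)$ times. At age $1.1$ we have $r_t=20U-O(n^2)$.*

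**(L4)** *For $1\le t<T$, it first becomes hot at time $\theta_{t+1}<\theta_t+1.1$. For $0\le t<T$, it is firing throughout $[\theta_{t+1}+\Delta,\theta_{t+1}+1.1]$.*

**(L5)** *At age $0$, the counts $r_t,c_t,d_t$ are $O(n^2)$.*

*Proof.* We argue by induction over time: each assertion is derived from the assertions at earlier times, so none can be the first to fail. The implied constants come from (P1)–(P4) and do not grow with $t$.

Initially, group $0$ is in the state reached after Step 6 below, with no errors. All other groups are in the state reached after Step 7.

The faulty cells of a group contain $O(n^8G)=O(n^{60})$ sites. Hence (L1) implies (B.1). It also implies, at age $u$,
$$D_{t,k}\approx K\min(u,1)\quad(k\in A_t,\ u\le n^3),\qquad \bar Y_t\lesssim\bar y_{t,0}-K+20U.\tag{B.2}$$
The last relation holds with $\approx$ when $u_1\le u\le n^3$.

**Step 1: exceptional moves are rare.** Suppose that a group is shut just before a transfer clock rings, and that this ring is not crowded. During the preceding time $h_0$, only up clocks of sites $z$ rang. So the group was shut throughout that time, and its own such clock rang at least $20U$ times. By (M5) we have $r+z=0$, and a transfer into the group is impossible.

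By (L2), every transfer outside (E1) therefore goes into a young group of age at least $u_0$. In particular, *every nonexceptional transfer goes into the charging group*.

There are $O(n^2)$ moves (E1) in any interval of length $2m$. In an interval of length $n^3$, the remaining moves (E2) come from the slow clocks of one block, so there are $O(n^2)$ of them. By (L3), each group then receives $O(n^2)$ transfers (E3). Altogether there are $O(n^5)$ exceptional moves in any interval of length $n^3$.

**Step 2: the cells.** A nonfaulty cell off the address tracks is unarmed and lies on a quiet track. It stays empty by (M1) and (M2).

Consider a nonfaulty cell on an address track. No transfer touches it while it fills. Indeed, its group is cold, so by (M2) the source would have to be in its first family. That family is complete before age $u_0$. Until then only group $t-1$ can be charging, and (M2) excludes that transfer too.

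By (M1) and punctuality, the cell stays empty until age $\Delta$. From then on, group $t-1$ is firing. Suppose the present sites form an initial segment of the lexicographic order. By (M1), exactly the missing sites of the first incomplete family can be created. Punctuality ensures that the first of them is created next. So the cell fills as in (P3). It stays full while the group is young, since deletions would be exceptional.

After age $n^3$, every cell of the group is unarmed and on a quiet track. Apart from moves (E1), no transfer touches it, and its moves are governed by $g(\cdot,0)$.

If all families before $j$ are empty, then $f_j=0$. No site in the first $j$ families can then be created, and every present site of family $j$ can be deleted. Thus an erasable cell untouched by (E1) is empty from age $n^{230}$ on, *whatever its state at age $n^3$*. At most $n^8+O(n^2)$ cells are therefore nonempty when the group's next round begins. With Step 1, this bounds the number of faulty cells.

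It remains to bound the sum of a nonfaulty cell while it empties. Starting from the full state, the following property persists for all $j\ge2$: if $(j-1,2)$ is present, then so is $(j,3)$. Indeed, under this property $f_j=1$ exactly when $(j-1,2)$ is present. So Lemma 6 allows no creation, and no deletion that breaks the property. It always allows the deletion of a site numbered $1$ or $2$.

By (P4), the positive sites numbered $1$ and $2$ disappear before any negative site does. Until then the sum only decreases, and afterwards at most $G$ positive sites remain. This proves (L1).

**Step 3: charging is gradual.** We claim that
$$\text{the charging group receives }O(n^{63})\text{ transfers in any interval of length }n^{-6}.\tag{B.3}$$
There are $O(n^5)$ exceptional transfers. For the others, we go through the sources allowed by (M2), noting that hot groups are young.

- The sites $r$ have total transfer rate at most $mn^3n^{-230}=n^{68}$.
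- The sites $c,d$ of young groups have total transfer rate $O(n^{69})$.
- By (L3), the sites $z$ of hot groups supply $O(n^5)$ units.
- A transfer from a cell site creates that site. The site lies in a first family of a young group, or in a faulty cell of a hot group, because the other address cells of hot groups are full. There are $O(n^{26}+n^3n^{60})$ such sites. Each is created at most once, plus once per exceptional deletion.

Together with (P1), this gives (B.3).

**Step 4: making room.** Up to age $u_0$, (B.2) gives $\bar y_{t,0}\lesssim K-nU$, so the group is shut. By (L5), Step 1 and (B.3), we have $r_t\approx0$ up to age $u_1$.

Moreover,
$$c_t\approx0\quad\text{and}\quad d_t\approx0\qquad\text{until time }\theta_{t+1}+u_0.\tag{B.4}$$
Indeed, their down clocks ring $O(n^{63})$ times in this period. A nonexceptional transfer from them would go into $r_{t-1}$ while group $t$ is cold, or into $r_t$. Both are excluded by (M2).

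Up to age $1-50n^{-8}$, (B.2) gives $\bar Y_t\lesssim-30U$. From age $1-70n^{-8}$ until time $\theta_{t+1}+u_0$, we have $\bar y_{t,0}\gtrsim K-90U$. In this period every ring of the down clock of $z_t$ lowers it if possible, and only stray moves raise it.

So $z_t$ reaches $-20U$ within time $O(U/n^{73})=O(n^{-9})$, which is before age $1-50n^{-8}$. It then stays within $O(n^2)$ of that value. Hence the group is cold up to age $u_1$, and
$$\bar Y_t\approx r_t\qquad\text{from age }u_1\text{ until time }\theta_{t+1}+u_0.\tag{B.5}$$

**Step 5: charging.** While group $t$ is charging, group $t-1$ has age between $1.1$ and $4$. By (L3) and Step 1, $r_{t-1}\approx20U$ and $z_{t-1}\approx-20U$. So $\bar Y_{t-1}\approx20U+d_{t-1}$.

By (B.4), the counts $c_{t-1}$ and $d_{t-1}$ are $\approx0$ when this period starts. Up to $O(n^{63})$ units, they decrease only by transfers into $r_t$. Since $r_t$ decreases only by exceptional moves, $c_{t-1}+d_{t-1}\gtrsim-r_t$.

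As long as $r_t<10U$, we thus have $\bar Y_{t-1}+c_{t-1}\gtrsim10U$. After age $u_1$, each ring of the transfer clock from $c_{t-1}$ to $r_t$ succeeds by (M3). Its rate is $n^2U$, so $r_t$ reaches $10U$ by age $1+O(n^{-2})$.

The transfer clock from $d_{t-1}$ to $r_t$ has rate only $nU$. At that moment, therefore, we still have $d_{t-1}\approx0$. There is room for only $10U$ further units in $r_t$. So $d_{t-1}\gtrsim-10U$ and $\bar Y_{t-1}\gtrsim10U$ throughout the charging period, and group $t-1$ remains firing.

By (M3), the transfers from $d_{t-1}$ succeed whenever $r_t+z_t<0$. Hence $r_t+z_t=0$ at some age between $u_1$ and $1+O(1/n)$. This gives $r_t=20U-O(n^2)$ at age $1.1$.

**Step 6: firing.** By (B.5) and Step 5, group $t$ first becomes hot at an age in $(u_1,1.1)$, when $r_t\approx4U$. This is the time $\theta_{t+1}$.

By (B.3) and (B.5), we have $\bar Y_t\ge3U$ during the preceding interval of length $n^{-6}$. The down clock of every negative site rings in that interval, since its rate is at least $n^{11}$. By (M4), all but $O(n^2)$ negative sites on the address tracks are present at time $\theta_{t+1}$, *including those in faulty cells*.

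Now let a further time $h$ pass, during which $r_t<10U$. The moves that lower $\bar Y_t$ are:

- $O(n^5)$ exceptional moves;
- $O(n^2)$ creations of negative sites and decreases of $z_t$;
- at most $2n^{62}h+n^2$ down moves of $d_t$.

Transfers from $d_{t-1}$ raise $\bar Y_t$ at least $n^{65}h/2-n^2$ times. For $h\ge\Delta$, the net gain is at least $n^{22}/3>2b$, so the group is firing.

Once $r_t$ has reached $10U$, (B.5) keeps the group firing until time $\theta_{t+1}+u_0$. Step 5 for round $t+1$ covers the remaining time. This proves (L4).

**Step 7: resetting.** Between ages $u_1$ and $n^3$ we have $\bar y_{t,0}\gtrsim K-170U$. By (M5), every ring of the down clock of $d_t$ lowers it if possible, and only stray moves raise it. So $d_t$ reaches $-150U$ by age $O(n^2)$.

While $d_t\ge-50U$, we have $\bar y_{t,0}\ge K-99U$, so only stray moves raise $z_t$. Once $d_t<-50U$, (B.2) gives $\bar Y_t\lesssim-30U$ for the rest of the group's youth.

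The up clock of $d_t$ rings $O(n^2)$ times before age $n^{230}$. Hence $\bar y_{t,0}\lesssim K-150U$ between ages $n^3$ and $n^{230}$, and the group is shut. After that the nonfaulty cells are empty, so it stays shut. This completes (L2) and (L3).

After age $n^{230}$, (M5) shows that clocks of rate $n^{-230}$ move each of $r_t,c_t,d_t$ towards $0$. By (M2), (M5) and Step 1, only moves (E1) take them away from $0$. They reach $0$ within time $O(Un^{230})=O(n^{294})$, whereas the group's next round starts at an age of at least $m=n^{295}$. This proves (L5) for round $t+m$. ∎

*Proof of Theorem 7.* For $1\le t<T$, group $t-1$ contains a full cell throughout $[\theta_t,\theta_{t+1}]$, by (L1). So $H\ge10$ up to time $\theta_T\ge T-1$. Each of these $T-1$ intervals contains a move in its interior, since cells of group $t$ fill during it. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Energy Is Represented by a Stable Polynomial

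We express $H$ as the minimum cost of an integer flow. Each site $v$ has a *visible* node with net outflow $x_v$. The reservoir is a visible node with net outflow $x_0=-\sum_vx_v$. All other nodes conserve flow. Arc flows may be negative when their stated range permits it.

The visible node of a site has a single outgoing arc. This arc enforces the range of $x_v$ and carries its linear cost: $10|x_v|$, $2Pr$, $-3z$, $-c$ or $-d$.

**Cells.** Each track of each group has a *track node*. The arc of a cell site ends at an *inner node*. Each cell also has a *root*, entered from the node of its feeding track by an arc with flow $w\in\{0,1\}$ and cost $2Pw$.

The *parent* of family $j$ is the root if $j=1$, and the inner node of $(j-1,2)$ otherwise. The root counts as positive. Add the following arcs, each with flow in $\{0,1\}$.

- Join the parent of family $j$ and the inner node of $(j,i)$, directed from the positive to the negative node, at cost $(4-i)\omega_j$.
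- Join each positive inner node to the cell's own track node, and that track node to each negative inner node. The cost is $4\omega_j$ if the inner node is the parent of family $j$, and $0$ otherwise.

A flow in the cell is a matching between present parents and present members of their families, which covers the root exactly when $w=1$. Since $\sum_{j'>j}4\omega_{j'}<\omega_j$, the cheapest matching is found greedily for $j=1,2,\dots$: a present parent that is still unmatched takes $(j,i_j)$, if there is one.

The parent of family $j$ is present and still unmatched at its turn exactly when $f_j=1$. So the minimum cost is $g+2Pw$. The net flow into the cell's track node is the sum of its counts plus $w$.

**Groups.** The arcs of $r$ and $z$ end at a common node, which is joined to track node $0$ by an arc with range $[-20U,0]$. The arc of $d$ ends at track node $0$.

Track node $k$ is joined to a *terminal* $k$ by an arc with range $[-3K,2K]$. Its flow is $y_{\ell,k}$. Its cost is $\psi$ for $k=0$ and zero otherwise. Terminal $k$ also receives a free arc from the reservoir, with range $[0,3K]$. One more terminal $*$ receives the arc of $c$ and a fixed flow $K/3$ from the reservoir.

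The terminals send amounts $\xi$ to the reservoir through a table as in Theorem 5, with $a=(K+U)/4$. For each $t\in[0,T]$ with $t\equiv\ell\pmod m$, take
$$\phi_{A_t}(u)=P(u-sK+18U)_++W_t(u-sK+16U)_+,$$
$$\phi_{A_t\cup\{*\}}(u)=W_t(u-sK-K/3+16U)_+ .$$
Let all other penalties vanish. The hypothesis of Theorem 5 holds because $sU=o(K)$.

The penalties are nondecreasing, so $\xi_k=(y_{\ell,k})_+$ is optimal. The condition $\xi\in\mathcal P$ then becomes (4.2). If all levels on $A_t$ are nonnegative, the penalties equal the terms of (4.1) indexed by $t$. If one of these levels is negative, both the penalties and those terms vanish. Hence the minimum cost of a flow is $H(x)$.

**The polynomial.** Give each node $v$ a variable $X_v$. To an arc $v\to v'$ with convex cost $\phi$ on $[l,l']$, assign the stable factor
$$e^{-\beta\phi(l)}\Big(\frac{X_v}{X_{v'}}\Big)^{l}\prod_{j=l+1}^{l'}\Big(1+e^{-\beta(\phi(j)-\phi(j-1))}\frac{X_v}{X_{v'}}\Big).$$
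By convexity, it represents $\phi$ with error $(l'-l)\log2$.

Multiply these factors and the polynomials of the $m$ tables. Then extract the coefficient of $X_v^0$ for every node $v$ that is not visible. By (S1), we obtain a homogeneous stable Laurent polynomial $\sum_xZ(x)X^x$.

All coefficients of all factors are nonnegative, so nothing cancels. Therefore $Z$ represents $H$ with an error $\gamma=n^{O(1)}$ that does not depend on $\beta$.

### C.2 The Rates Are Realized by Block Sizes

Let $B=n^{O(1)}$ be an integer exceeding all possible $|x_v|$, including $|x_0|$. Let $\Lambda$ be a sufficiently large fixed power of $n$. Complete the table of rates by setting $\mu_0=\nu_0=\Lambda$ for the reservoir and $\nu_r=n^3\Lambda$.

Multiply the polynomial by $\prod_vX_v^{\Lambda\mu_v+B}$, and polarize $X_v$ into a block of $\Lambda(\mu_v+\nu_v)+2B$ elements. By (S2), the result is, up to normalization, the generating polynomial of a homogeneous SR measure $\pi$ on $N_0=n^{O(1)}$ elements. For $N>N_0$, add elements that never occur.

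A set $S$ with state $x=x(S)$ has $\Lambda\mu_v+B+x_v$ occupied elements and $\Lambda\nu_v+B-x_v$ vacant elements in block $v$. Its unnormalized weight lies between
$$2^{-N_0}e^{-\beta H(x)}\qquad\text{and}\qquad e^{\gamma-\beta H(x)}.\tag{C.1}$$

Run the chain (1.2) at the times of a Poisson process of rate $2N^2/\Lambda^3$. A move from $v$ to $v'$ is then proposed at rate
$$\frac{(\Lambda\mu_v+B+x_v)(\Lambda\nu_{v'}+B-x_{v'})}{\Lambda^3}=\frac{\mu_v\nu_{v'}}\Lambda+O\Big(\frac{Bn^3}\Lambda\Big),$$
and the error term is nonnegative.

A move from the reservoir to a site $r$ always raises $H$. The other main terms that involve the reservoir, or that end at a site $r$, are exactly the up, down and transfer rates of Section 4.3. All remaining terms sum to $n^{O(1)}/\Lambda$, with an exponent that does not depend on $\Lambda$. We choose $\Lambda$ so that this sum is at most $1/m$. These remaining proposals can then be generated by thinning the stray clock.

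Take $\beta=2(\gamma+2N_0+n^2)$. By (C.1), a proposal that lowers $H$ is accepted, and one that raises $H$ is accepted with probability at most $e^{-\beta/2}$. The expected number of proposals among the first $N_0$ elements by time $T$ is at most $2^nn^{O(1)}$. So, with probability $1-o(1)$, the states of the chain follow a process covered by Theorem 7 up to time $T$.

### C.3 Conclusion

*Proof of Theorem 2.* Let $T=\lfloor L/2\rfloor$, and let $n$ be the least multiple of $12$ with $2^n>T$. Then $n=\Theta(\log L)$. So $n$ is large if $C$ is large, and $N_0\le N$ if $c$ is small. Let $X_0$ be any set with state $x^0$.

By Theorem 7 and Section C.2, with probability $1-o(1)$ the energy is positive up to time $T-1$. The number of steps taken by then is Poisson with mean $2N^2(T-1)/\Lambda^3$. This mean tends to infinity with $n$, because $N\ge\Lambda^2$. Hence the energy after $\lfloor N^2(T-1)/\Lambda^3\rfloor$ steps is positive with probability $1-o(1)$.

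On the other hand, $H(0)=0$ and (C.1) give $\pi(H>0)\le2^{N_0}e^{-\beta/2}=o(1)$. Therefore
$$\tau_{X_0}(1/4)\ge\frac{N^2(T-1)}{\Lambda^3}\ge\frac{N^2L}{(\log L)^C}$$
for a suitable constant $C$.

Finally, $H(x^0)\le3^T\exp(n^{O(1)})$. By (C.1),
$$\log\log\pi(X_0)^{-1}\le T\log3+n^{O(1)}\le L$$
once $L$ is large. ∎

*Proof of Corollary 4.* Homogeneous SR measures satisfy an approximate exchange inequality [3, Lemma 23]. For all $S,S'$ in the support and $i\in S\setminus S'$, there is $j\in S'\setminus S$ with
$$\pi(S)\pi(S')\le2^{O(N)}\,\pi(S-i+j)\,\pi(S'+i-j).$$
Let $\beta\to\infty$ and use (C.1). The inequality becomes the exchange axiom for the function $S\mapsto-H(x(S))$. So this function is a valuated matroid; see also [6].

Random improving exchanges form the jump chain of the process in Section C.2 in which only moves that lower $H$ are accepted. By Theorem 7, with probability $1-o(1)$ this process makes at least $T-1$ exchanges before it reaches an optimum. Taking $T=2^n-1$ and $N=N_0=n^{O(1)}$ proves the claim. ∎
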